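\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\ii}{\mathrm i}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Anchored Dual-Inertial Bregman Methods\\ with Logarithm-Free Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dual-inertial (DI) Bregman proximal methods, which extrapolate in mirror coordinates. Chen proved that their last iterate has objective gap $\cO((1+\log N)/N^2)$ when the one-sided directional curvatures $\eta_k$ are bounded, and $\cO(N^{-2})$ when also $\sum_k\eta_k/k<\infty$. We improve both rates by adding a vanishing Bregman anchor at the initial point. The anchored method uses a fixed schedule and one proximal subproblem per iteration. Its gap is $\cO(N^{-2})$ as soon as the running averages of $\eta_k$ are bounded. If these averages tend to zero, the gap is $o(N^{-2})$, and the iterates converge in Bregman divergence to a projection of the initial point onto the solution set. Boundary minimizers are allowed. Some change of the method is necessary: we construct a single problem in $\R^6$ on which DI has bounded $\eta_k$ and a gap of order $\log N/N^2$ for infinitely many $N$. The construction works for every damping parameter. For the entropy kernel with a unique minimizer, we remove the logarithm without changing the method.
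\end{abstract}

\section{Introduction}

We consider the convex problem
\begin{equation}\label{eq:problem}
F^*=\min_{x\in\dom\omega}F(x),\qquad F=f+h,
\end{equation}
where $\omega$ is a Legendre kernel with divergence $D_\omega$, and $f$ is smooth relative to $\omega$ \cite{bbt,lfn}.

The dual-inertial (DI) method of Chen \cite{chen} maintains two points $x_k,z_k$ with dual coordinates $u_k=\nabla\omega(x_k)$ and $s_k=\nabla\omega(z_k)$. It takes a Bregman proximal gradient step of size $\lambda$ from a center $w_k$ interpolated between them in these coordinates. With $H=\omega^*$ and $d_k=s_k-u_{k-1}$, its rate is governed by the one-sided directional curvatures
\begin{equation}\label{eq:eta}
\eta_k:=\sup_{0\le t\le1}\bigl[\nabla^3H(u_{k-1}+td_k)[d_k,d_k,d_k]\bigr]_+,\qquad k\ge2.
\end{equation}
Put $E_1=\lambda(F(x_1)-F^*)+D_\omega(x^*,x_1)$, where $x^*$ is a minimizer. With the standard initialization, the main theorem of that paper \cite[Theorem~4.5]{chen} gives
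\begin{equation}\label{eq:chen}
F(x_N)-F^*\le\frac{\cO(1)}{\lambda N^2}\Bigl(E_1+\sum_{k=2}^{N-1}\frac{\eta_k}{k}+\eta_N\Bigr).
\end{equation}
Bounded curvature therefore costs a factor $\log N$.

We add to the $k$th subproblem a multiple of $D_\omega(\cdot,x_1)$ of order $k^{-2}$, and match the interpolation parameters to it. We call the result the \emph{anchored dual-inertial} (A-DI) method. Its iterates satisfy
\begin{equation}\label{eq:ours}
F(x_N)-F^*\le\frac{\cO(1)}{\lambda N^2}\Bigl(E_1+\frac1N\sum_{k=2}^{N-1}\eta_k\Bigr).
\end{equation}
The weight of $\eta_k$ drops from $1/k$ to $1/N$, and the terminal term disappears.

\subsection{Background and Related Work}

Relative smoothness alone does not permit a dimension-free accelerated rate. Dragomir et al.\ \cite{dtab} show this for Bregman first-order methods, and Aguirre and Ostrovskii \cite{ao} show it for the entropy kernel and all deterministic first-order methods.

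Several methods reach $\cO(N^{-2})$ by backtracking on a geometric parameter, provided the accepted values stay bounded. These include the gain-adaptive method of Hanzely et al.\ \cite{hrx} and the recent methods of Scieur \cite{scieur} and Yamashita et al.\ \cite{ytt}. The last paper also gives sufficient conditions for this boundedness when a minimizer is interior. Xu and Chen \cite{xc} combine line search with a homotopy under a compatibility condition. The entropic method of Merchav et al.\ \cite{mst} has the same logarithmic rate as \eqref{eq:chen}, under a lower bound on some coordinates of its iterates. These hypotheses differ from \eqref{eq:eta}. The closest work to ours is \cite{chen}, from which we take the DI iteration, the standing assumptions and the quantities $\eta_k$.

Anchoring goes back to Halpern \cite{halpern}. In Hilbert space, inertial methods with a Tikhonov term of order $k^{-2}$ are used to select the minimum-norm solution \cite{al,acr,ahn}. Bregman anchors appear in the certificate of \cite{scieur} and in the stability analysis of \cite{vsk}. Here the anchor serves to discount past curvature errors. Pairing an energy inequality with a second-order inequality for the distance to a solution is the technique of \cite{aa,cd}. The Euclidean $o(N^{-2})$ rate is due to Attouch and Peypouquet \cite{ap}. Tests that compare consecutive Bregman divergences are used in \cite{mops}.

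\subsection{Contributions and Organization}

Table~\ref{tab:summary} compares the guarantees, with $\bar\eta_N:=N^{-1}\sum_{k=2}^{N-1}\eta_k$.

\begin{table}[htbp]
\centering\footnotesize
\caption{Objective-gap guarantees after $N$ iterations or $T$ proximal calls}\label{tab:summary}
\begin{tabular}{lllll}
\toprule
Method&Key conditions&Boundary $x^*$&Guarantee&Ref.\\
\midrule
DI&$\sup\eta_k<\infty$&Allowed&$\cO(\log N/N^2)$&\cite{chen}\\
DI&$\sup\eta_k<\infty$, $\sum\eta_k/k<\infty$&Allowed&$\cO(N^{-2})$&\cite{chen}\\
\midrule
A-DI&$\sup\bar\eta_N<\infty$&Allowed&$\cO(N^{-2})$&Thm.~\ref{thm:main}\\
A-DI&$\bar\eta_N\to0$&Allowed&$o(N^{-2})$, solution selection&Thm.~\ref{thm:main}\\
Safeguarded A-DI&$H\in C^3$, $\nabla^2H\succ0$&Excluded&$o(T^{-2})$, finite restarts&Cor.~\ref{cor:safe}\\
DI&$\sup\eta_k<\infty$&Allowed&$\log N/N^2$ is attained&Thm.~\ref{thm:lower}\\
DI&$\sup\eta_k<\infty$, entropy, unique $x^*$&Allowed&$\cO(N^{-2})$&Cor.~\ref{cor:entropy}\\
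\bottomrule
\end{tabular}
\end{table}

\begin{enumerate}
\item We prove \eqref{eq:ours} with explicit constants. It follows from a bound in terms of a signed, computable defect, which needs no second or third derivatives of the kernel. The same defect gives a safeguard that restarts finitely often without a growth condition on $F$.
\item We show that the logarithm in \eqref{eq:chen} is attained on one fixed problem, and that stronger damping does not remove it.
\item We remove the logarithm for the original DI method in two regular cases, one of which is the entropy kernel with a unique minimizer.
\end{enumerate}
As in \cite{chen}, a condition on $\eta_k$ refers to the trajectory of the method being run. We do not claim that such a condition passes from one method to the other.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:method} defines the method. Section~\ref{sec:rates} proves the rates, and Section~\ref{sec:safe} treats the safeguard. Section~\ref{sec:plain} concerns DI without an anchor. Section~\ref{sec:conclusion} closes with open questions.

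\section{Preliminaries}\label{sec:prelim}

\subsection{Bregman Geometry and Standing Assumptions}

\begin{assumption}\label{ass:kernel}
The kernel $\omega:\R^n\to\R\cup\{+\infty\}$ is a supercoercive Legendre function.
\end{assumption}

Let $C=\operatorname{int}\dom\omega$ and $D_\omega(y,x)=\omega(y)-\omega(x)-\ip{\nabla\omega(x)}{y-x}$. The conjugate $H$ is finite on $\R^n$, and $\nabla H:\R^n\to C$ is the inverse of $\nabla\omega$. Conversely, if $H$ is finite, differentiable and strictly convex, then $H^*$ satisfies Assumption~\ref{ass:kernel} \cite[Section~26]{rock}. For $x,w\in C$ and $y\in\dom\omega$,
\begin{align}
D_\omega(x,w)&=D_H(\nabla\omega(w),\nabla\omega(x)),\label{eq:dual}\\
D_\omega(y,w)&=D_\omega(y,x)+D_\omega(x,w)+\ip{\nabla\omega(x)-\nabla\omega(w)}{y-x}.\label{eq:three}
\end{align}
For $t\in\R$ we write $T_t(x,w)=\nabla H((1-t)\nabla\omega(x)+t\nabla\omega(w))$.

\begin{assumption}\label{ass:obj}
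The functions $F=f+h$ and $h$ are proper, closed and convex, $\dom F$ meets $C$, and \eqref{eq:problem} has a minimizer $x^*\in\dom\omega$. On $C$, the function $f$ is convex and differentiable, and $L\omega-f$ is convex. The stepsize $\lambda>0$ satisfies $\lambda L\le1$.
\end{assumption}

Both assumptions hold throughout. The choice $f=0$, $L=0$ gives proximal point methods.

\subsection{The Anchored Proximal Step}

\begin{lemma}[{\cite[Lemmas 2.2 and 2.3]{chen}; see also \cite{bbc}}]\label{lem:known}
\leavevmode
\begin{enumerate}
\item For $q\in C$ and $r\ge0$, the set $\{x\in C:D_\omega(q,x)\le r\}$ is compact.
\item Let $\varphi$ be proper, closed and convex with $\dom\varphi\cap C\ne\varnothing$, and let $w\in C$. Then $\varphi+D_\omega(\cdot,w)$ has a unique minimizer $x^+$. It lies in $C$, and $\nabla\omega(w)-\nabla\omega(x^+)\in\partial\varphi(x^+)$.
\end{enumerate}
\end{lemma}

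Fix $x_1\in\dom F\cap C$ and let $\psi=D_\omega(\cdot,x_1)$. For $w\in C$ and $\mu\ge0$, define
\[
\cP_\mu(w)=\argmin_y\bigl\{\lambda\ip{\nabla f(w)}{y}+\lambda h(y)+D_\omega(y,w)+\mu\psi(y)\bigr\}.
\]
Up to a constant, the last two terms equal $(1+\mu)D_\omega(y,T_{\mu/(1+\mu)}(w,x_1))$. Hence $\cP_\mu(w)$ is a well-defined point of $\dom F\cap C$. It costs one gradient of $f$ and one Bregman proximal step for $h$, with stepsize $\lambda/(1+\mu)$.

\begin{lemma}\label{lem:prox}
For $x^+=\cP_\mu(w)$ and every $y\in\dom F\cap\dom\omega$,
\begin{equation}\label{eq:prox}
\lambda\bigl(F(x^+)-F(y)\bigr)+\mu\bigl(\psi(x^+)-\psi(y)\bigr)+(1+\mu)D_\omega(y,x^+)\le D_\omega(y,w).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi(y)=\lambda[f(w)+\ip{\nabla f(w)}{y-w}+h(y)]+D_\omega(y,w)+\mu\psi(y)$, and first take $y\in C$. The optimality condition and \eqref{eq:three} give $\Phi(y)\ge\Phi(x^+)+(1+\mu)D_\omega(y,x^+)$. Convexity of $f$ gives $\Phi(y)\le\lambda F(y)+D_\omega(y,w)+\mu\psi(y)$. Relative smoothness and $\lambda L\le1$ give $\Phi(x^+)\ge\lambda F(x^+)+\mu\psi(x^+)$. This proves \eqref{eq:prox} for $y\in C$. For a boundary point $y$, pass to the limit along $[x^+,y]$, on which the closed convex functions $F$ and $\omega$ are continuous.
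\end{proof}

\section{Anchored Dual-Inertial Methods}\label{sec:method}

\subsection{The Algorithm and Its Special Cases}

\begin{algorithm}[H]
\caption{Dual-inertial iteration with an anchor}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_1=z_1\in\dom F\cap C$; $\theta_k\in(0,1]$; $\mu_k\ge0$.
\FOR{$k=1,2,\ldots$}
\STATE $w_k=T_{\theta_k}(x_k,z_k)$
\STATE $x_{k+1}=\cP_{\mu_k}(w_k)$
\STATE $z_{k+1}=T_{1/\theta_k}(x_k,x_{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $\mu_k\equiv0$, Algorithm~\ref{alg} is DI. The analysis in \cite{chen} uses
\begin{equation}\label{eq:fista}
\theta_k=1/t_{k+1},\qquad t_{k+1}=\tfrac12\Bigl(1+\sqrt{1+4t_k^2}\Bigr),\qquad t_1>0.
\end{equation}
A-DI is Algorithm~\ref{alg} with
\begin{equation}\label{eq:param}
\theta_k=\frac5{k+6},\qquad \mu_k=\frac{12}{k(k+7)}.
\end{equation}
Set $x_0=x_1$, $\mu_0=\mu_1$, $b_k=u_k-u_{k-1}$ and $v_k=\nabla\omega(w_k)$. For $k\ge2$, lines 2 and 4 give
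\begin{equation}\label{eq:momentum}
d_k=\frac{b_k}{\theta_{k-1}},\qquad v_k=u_k+\alpha_kb_k\in[u_k,s_k],\qquad \alpha_k=\frac{\theta_k(1-\theta_{k-1})}{\theta_{k-1}}.
\end{equation}
For A-DI, $\alpha_k=k/(k+6)$. Since $b_1=0$ and $v_1=u_1$, the value of $\alpha_1$ is immaterial.

\subsection{Two One-Step Inequalities}

The following nonnegative quantities are known before the $k$th subproblem is solved:
\[
K_k=D_\omega(x_{k-1},x_k),\quad P_k=D_\omega(x_k,w_k),\quad J_k=\ip{b_k}{x_k-x_{k-1}},\quad R_k=\alpha_kJ_k+P_k.
\]
Given a minimizer $x^*$, we also put
\begin{align*}
\phi_k&=\lambda(F(x_k)-F^*),&\delta_k&=D_\omega(x^*,x_k),&\sigma_k&=\delta_k-\delta_{k-1}-K_k,\\
\Lambda_k&=\psi(x^*)-\psi(x_k)-\delta_k,&Y_k&=\phi_k+K_k-\mu_{k-1}\Lambda_k.
\end{align*}
Note that $K_1=P_1=J_1=\sigma_1=\Lambda_1=0$, and that $\Lambda_k\le\psi(x^*)=\delta_1$.

\begin{proposition}\label{prop:two}
For every $k\ge1$, Algorithm~\ref{alg} satisfies
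\begin{align}
Y_{k+1}-\mu_k\sigma_{k+1}&\le Y_k+P_k-K_k+(\mu_{k-1}-\mu_k)\Lambda_k,\label{eq:A}\\
Y_{k+1}+\sigma_{k+1}&\le\alpha_k\sigma_k+R_k.\label{eq:B}
\end{align}
\end{proposition}
\begin{proof}
Inequality \eqref{eq:prox} with $y=x_k$ reads
\[
\phi_{k+1}-\phi_k+\mu_k\bigl(\psi(x_{k+1})-\psi(x_k)\bigr)+(1+\mu_k)K_{k+1}\le P_k.
\]
Substituting $\psi(x_{k+1})-\psi(x_k)=\Lambda_k-\Lambda_{k+1}-\sigma_{k+1}-K_{k+1}$ gives \eqref{eq:A}.

By \eqref{eq:three}, $\sigma_k=\ip{b_k}{x_{k-1}-x^*}$ and
\[
D_\omega(x^*,w_k)=\delta_k+P_k+\alpha_k\ip{b_k}{x_k-x^*}=\delta_k+\alpha_k\sigma_k+R_k.
\]
With $y=x^*$, the left side of \eqref{eq:prox} is $\phi_{k+1}-\mu_k\Lambda_{k+1}+\delta_{k+1}=Y_{k+1}+\sigma_{k+1}+\delta_k$. This gives \eqref{eq:B}.
\end{proof}

\section{Signed Defect and Convergence Rates}\label{sec:rates}

The parameters \eqref{eq:param} are chosen so that \eqref{eq:A} and \eqref{eq:B} split into two averaging recursions. We solve these first, and then estimate their error term by the curvature.

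\subsection{The Defect Budget}

Let $\pi_k=k(k+1)(k+2)$. Define the \emph{signed defect} and its budget by
\begin{equation}\label{eq:tau}
\tau_k=\pi_k\Bigl(P_k-K_k+\frac3kR_k\Bigr),\qquad \cB_N=\max_{1\le m<N}\sum_{k=1}^m\tau_k.
\end{equation}
Since $\tau_1=0$, we have $\cB_N\ge0$.

\begin{theorem}[Defect budget]\label{thm:budget}
For every minimizer $x^*$ and every $N\ge2$, A-DI satisfies
\begin{equation}\label{eq:budget}
\phi_N+K_N+\mu_{N-1}\delta_N\le\frac{72\,\delta_1}{N^2}+\frac{24\,\phi_1+4\,\cB_N}{N^3}.
\end{equation}
\end{theorem}
\begin{proof}
Set
\[
Z_k=Y_k+\frac{3\sigma_k}{k+6},\qquad r_k=\tau_k+\pi_k(\mu_{k-1}-\mu_k)\Lambda_k.
\]
Then $Z_1=Y_1=\phi_1$ and $r_1=0$. Add $k$ times \eqref{eq:A} to three times \eqref{eq:B}. Since $3-k\mu_k=3(k+3)/(k+7)$ and $3\alpha_k=3k/(k+6)$, the result is
\[
(k+3)Z_{k+1}\le kZ_k+kr_k/\pi_k.
\]
Multiply by $\pi_k/k$ and use $(k+3)\pi_k=k\pi_{k+1}$. This gives $\pi_{k+1}Z_{k+1}\le\pi_kZ_k+r_k$, and so
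\begin{equation}\label{eq:Z}
\pi_{k+1}Z_{k+1}\le6\phi_1+\sum_{j=1}^kr_j.
\end{equation}

Next, $k\mu_k\sigma_{k+1}=4(Z_{k+1}-Y_{k+1})$. Because $R_k\ge0$, multiplying \eqref{eq:A} by $k$ yields
\[
(k+4)Y_{k+1}\le kY_k+4Z_{k+1}+kr_k/\pi_k.
\]
After multiplication by $\pi_{k+1}$ this becomes
\[
(k+4)\pi_{k+1}Y_{k+1}\le(k+3)\pi_kY_k+4\pi_{k+1}Z_{k+1}+(k+3)r_k.
\]
Sum over $1\le k<N$ and insert \eqref{eq:Z}:
\begin{equation}\label{eq:green}
(N+3)\pi_NY_N\le24N\phi_1+\sum_{k=1}^{N-1}(4N-3k+3)\,r_k.
\end{equation}

The weights $4N-3k+3$ are positive, decrease in $k$, and start at $4N$. Summation by parts therefore bounds the contribution of the $\tau_k$ by $4N\cB_N$. For $k\ge2$,
\begin{equation}\label{eq:ck}
0\le\pi_k(\mu_{k-1}-\mu_k)=\frac{24(k+1)(k+2)(k+3)}{(k-1)(k+6)(k+7)}\le24.
\end{equation}
Moreover, $\sum_{k=2}^{N-1}(4N-3k+3)=(N-2)(5N+3)/2\le5N^2/2$. Using $\Lambda_k\le\delta_1$ and $(N+3)\pi_N\ge N^4$, we obtain
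\[
Y_N\le\frac{60\,\delta_1}{N^2}+\frac{24\,\phi_1+4\,\cB_N}{N^3}.
\]
The left side of \eqref{eq:budget} equals $Y_N+\mu_{N-1}(\delta_1-\psi(x_N))$. Since $\psi\ge0$ and $\mu_{N-1}\le12/N^2$, the theorem follows.
\end{proof}

The function $\psi$ is closed and has compact sublevel sets, so it attains its minimum over the solutions of \eqref{eq:problem}. We call any such minimizer $x^\dagger$ a \emph{projection} of $x_1$. It is unique if $\omega$ is strictly convex on $\dom\omega$. The next result shows that the term $\delta_1/N^2$ in \eqref{eq:budget} is transient.

\begin{corollary}[Asymptotic rate and selection]\label{cor:asym}
Suppose that $\beta:=\limsup_N\cB_N/N<\infty$. Then $\limsup_NN^2\phi_N\le4\beta$. If $\beta=0$, then $D_\omega(x^\dagger,x_N)\to0$ for every projection $x^\dagger$, and $x_N\to x^\dagger$ when the projection is unique.
\end{corollary}
\begin{proof}
Take $x^*=x^\dagger$ and put $\epsilon_k=[\psi(x^\dagger)-\psi(x_k)]_+$. By \eqref{eq:budget}, $F(x_k)\to F^*$. If $\epsilon_k\ge\epsilon>0$ along a subsequence, that subsequence has a cluster point $\bar x$ with $\psi(\bar x)\le\psi(x^\dagger)-\epsilon$ and $F(\bar x)\le F^*$. This contradicts the choice of $x^\dagger$. Hence $\epsilon_k\to0$.

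Using $\Lambda_k\le\epsilon_k$ and \eqref{eq:ck} in \eqref{eq:green}, we get
\[
N^2Y_N\le\frac1N\Bigl(24\phi_1+4\cB_N+96\sum_{k<N}\epsilon_k\Bigr),
\]
so $\limsup_NN^2Y_N\le4\beta$. On the other hand,
\[
N^2Y_N=N^2(\phi_N+K_N)+N^2\mu_{N-1}\bigl(\delta_N+\psi(x_N)-\psi(x^\dagger)\bigr),
\]
where $N^2\mu_{N-1}\to12$ and $\psi(x_N)-\psi(x^\dagger)\ge-\epsilon_N$. The first claim follows. If $\beta=0$, the same identity forces $\delta_N\to0$ and $\psi(x_N)\to\psi(x^\dagger)$. Then $(x_N)$ is bounded, and all its cluster points are projections.
\end{proof}

\subsection{Rates under Averaged One-Sided Curvature}

\begin{lemma}\label{lem:curv}
Consider Algorithm~\ref{alg} at an index $k\ge2$ with $\alpha_k\le1$. Suppose that $H$ is $C^3$ near $[u_{k-1},v_k]$, and that $\nabla^3H(u)[b_k,b_k,b_k]\le\varepsilon$ on this segment, where $\varepsilon\ge0$. Then
\begin{equation}\label{eq:PJ}
P_k\le\alpha_k^2(K_k+\varepsilon/2),\qquad J_k\le2(K_k+\varepsilon/2).
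\end{equation}
For A-DI, it follows that
\begin{equation}\label{eq:taubound}
\tau_k\le\pi_k\Bigl(\frac\varepsilon2-\frac{3k}{(k+6)^2}K_k\Bigr).
\end{equation}
If $H$ is $C^3$ near $[u_{k-1},s_k]$, one may take $\varepsilon=\theta_{k-1}^3\eta_k$.
\end{lemma}
\begin{proof}
Let $m(t)=\nabla^2H(u_{k-1}+tb_k)[b_k,b_k]$, so that $m'\le\varepsilon$ on $[0,1+\alpha_k]$. By \eqref{eq:dual} and Taylor's formula,
\begin{equation}\label{eq:integrals}
K_k=\int_0^1(1-t)m(t)\,dt,\quad P_k=\alpha_k^2\int_0^1(1-t)m(1+\alpha_kt)\,dt,\quad J_k=\int_0^1m(t)\,dt.
\end{equation}
Since $0\le1+\alpha_kt-t\le1$, we have $m(1+\alpha_kt)\le m(t)+\varepsilon$. This bounds $P_k$. Integration by parts gives $J_k-2K_k=\int_0^1t(1-t)m'(t)\,dt\le\varepsilon/6$, which bounds $J_k$.

For $\alpha_k=k/(k+6)$, these two bounds give
\[
P_k+\frac3kR_k\le\Bigl(\frac{k(k+3)}{(k+6)^2}+\frac6{k+6}\Bigr)\Bigl(K_k+\frac\varepsilon2\Bigr)=\Bigl(1-\frac{3k}{(k+6)^2}\Bigr)\Bigl(K_k+\frac\varepsilon2\Bigr).
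\]
This proves \eqref{eq:taubound}. The last assertion follows from \eqref{eq:momentum}.
\end{proof}

\begin{theorem}[Averaged one-sided curvature]\label{thm:main}
Run A-DI, and suppose that $H$ is $C^3$ near $[u_{k-1},s_k]$ for each $k\ge2$. Let $\bar\eta_N=N^{-1}\sum_{k=2}^{N-1}\eta_k$, with $\eta_k$ as in \eqref{eq:eta}. Then, for all $N\ge2$,
\begin{equation}\label{eq:main}
F(x_N)-F^*\le\frac{72\,D_\omega(x^*,x_1)+250\,\bar\eta_N}{\lambda N^2}+\frac{24\,(F(x_1)-F^*)}{N^3}.
\end{equation}
\begin{enumerate}
\item If $\sup_N\bar\eta_N<\infty$, in particular if $\sup_k\eta_k<\infty$, then $F(x_N)-F^*=\cO(N^{-2})$.
\item If $\bar\eta_N\to0$, in particular if $\eta_k\to0$ or $\sum_k\theta_{k-1}\eta_k<\infty$, then $F(x_N)-F^*=o(N^{-2})$. Moreover, $D_\omega(x^\dagger,x_N)\to0$ for every projection $x^\dagger$, and $x_N\to x^\dagger$ when the projection is unique.
\end{enumerate}
\end{theorem}
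\begin{proof}
Lemma~\ref{lem:curv} gives $\tau_k\le\pi_k\theta_{k-1}^3\eta_k/2\le125\,\eta_k/2$, so $4\cB_N\le250N\bar\eta_N$. Now apply Theorem~\ref{thm:budget} and Corollary~\ref{cor:asym}. Summability of $\theta_{k-1}\eta_k$ implies $\bar\eta_N\to0$ by Kronecker's lemma.
\end{proof}

For the Euclidean kernel, $\eta_k=0$. The classical lower bound \cite[Section~2.1]{nesterov} therefore shows that the order $N^{-2}$ in \eqref{eq:main} cannot be improved uniformly over problems.

Lemma~\ref{lem:curv} uses only the short segment $[u_{k-1},v_k]$. For the entropy this leads to a condition that involves no derivatives.

\begin{example}[Entropy kernel]
Let $\omega(x)=\sum_i(x_i\log x_i-x_i)$, so $H(u)=\sum_ie^{u_i}$. A point $u=u_{k-1}+td_k$ of $[u_{k-1},v_k]$ has $1-t\ge(1-\theta_{k-1})(1-\theta_k)\ge3/28$. Since $a^3e^{-a}\le2$ for all real $a$,
\[
\nabla^3H(u)[d_k,d_k,d_k]=\sum_iz_{k,i}\,e^{-(1-t)d_{k,i}}d_{k,i}^3\le2(28/3)^3\|z_k\|_1.
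\]
Thus $\tau_k\le\cO(1)\|z_k\|_1$. A-DI therefore has rate $\cO(N^{-2})$ whenever the running averages of $\|z_k\|_1$ are bounded.
\end{example}

\section{Restart-Based Safeguard}\label{sec:safe}

Near an interior minimizer, the condition on the trajectory holds automatically.

\begin{proposition}[Local sign of the defect]\label{prop:local}
Let $x^*\in C$ be a minimizer. Suppose that $H$ is $C^3$ near $u^*=\nabla\omega(x^*)$ and $\nabla^2H(u^*)\succ0$. There is $\varepsilon_*>0$ such that every run of A-DI with $E_1\le\varepsilon_*$ has $\tau_k\le0$ for all $k$.
\end{proposition}
\begin{proof}
Choose a ball about $u^*$ on which $\nabla^2H\succeq aI$ and $\|\nabla^3H\|\le M$, with $a>0$. Let $k\ge2$ and assume that $\tau_j\le0$ for $j<k$. Since $\mu_{j-1}\ge4/j^2$ for $j\ge2$, Theorem~\ref{thm:budget} gives
\[
K_k\le72E_1/k^2,\qquad \delta_{k-1},\delta_k\le18E_1.
\]
Now $\delta_j=D_H(u_j,u^*)$, and the sublevel sets of the convex function $D_H(\cdot,u^*)$ shrink to $\{u^*\}$. For small $\varepsilon_*$, independent of $k$, the segment $[u_{k-1},v_k]$ therefore lies in the ball. Then $\|b_k\|^2\le2K_k/a$, and Lemma~\ref{lem:curv} applies with
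\[
\varepsilon=M\|b_k\|^3\le M(2/a)^{3/2}\sqrt{72E_1}\,K_k/k.
\]
As $3k/(k+6)^2\ge3/(16k)$, inequality \eqref{eq:taubound} gives $\tau_k\le0$ for small $\varepsilon_*$. Induction completes the proof.
\end{proof}

This suggests the following safeguard, started from any $c_0\in C$. Odd-numbered proximal calls compute the non-inertial sequence $c_{j+1}=\cP_0(c_j)$. Even-numbered calls advance a run of A-DI, first started at $c_1$. Before each step of the run we evaluate $\tau_k$. If it is positive, we start a new run at the latest $c_j$. After $T$ calls, $\widehat x_T$ is the better of the two current points.

\begin{corollary}[Finite restart without a growth condition]\label{cor:safe}
For every kernel satisfying Assumption~\ref{ass:kernel}, $F(\widehat x_T)-F^*\le2D_\omega(x^*,c_0)/(\lambda T)$. If $H$ is $C^3$ with $\nabla^2H\succ0$ on $\R^n$, and some minimizer lies in $C$, then there are finitely many restarts and $F(\widehat x_T)-F^*=o(T^{-2})$.
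\end{corollary}
\begin{proof}
By \eqref{eq:prox} with $\mu=0$, the values $F(c_j)$, $j\ge1$, are nonincreasing. Also, every minimizer $q$ satisfies
\[
\lambda(F(c_{j+1})-F^*)+D_\omega(q,c_{j+1})\le D_\omega(q,c_j).
\]
Summation gives the first claim.

If some minimizer lies in $C$, Lemma~\ref{lem:known}(1) provides a cluster point $\bar c\in C$ of $(c_j)$, and $\bar c$ is a minimizer. The nonincreasing sequence $D_\omega(\bar c,c_j)$ then tends to zero. By Proposition~\ref{prop:local} with $x^*=\bar c$, a run started at a sufficiently late $c_j$ is never abandoned. So there is a last run. In it $\cB_N\equiv0$, and Corollary~\ref{cor:asym} applies.
\end{proof}

The finite-restart results in \cite[Section~5]{chen} assume quadratic growth or weak sharpness, although they need less smoothness of the kernel.

\section{The Logarithmic Factor without an Anchor}\label{sec:plain}

In this section $\mu_k\equiv0$, and we assume that
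\begin{equation}\label{eq:schedule}
\theta_k^{-1}-\theta_{k-1}^{-1}\to1/p\qquad\text{for some }p>0.
\end{equation}
This covers \eqref{eq:fista}, with $p=2$, and all schedules $\theta_k=p/(k+c)$. It implies
\begin{equation}\label{eq:alpha}
\theta_k\sim\frac pk,\qquad 1-\alpha_k=\theta_k\bigl(\theta_k^{-1}-\theta_{k-1}^{-1}+1\bigr)\sim\frac{p+1}k.
\end{equation}
We write $a_k\asymp a_k'$ if the ratio eventually lies between two positive constants. The letters $c$ and $M$ denote positive constants that may change from line to line.

\subsection{A Problem on Which the Logarithm Is Attained}

\begin{theorem}[Sharpness for DI]\label{thm:lower}
Let $\lambda>0$ and let $(\theta_k)$ satisfy \eqref{eq:schedule}. There are a kernel $\omega$ on $\R^6$ with $H\in C^3(\R^6)$, a Lipschitz convex function $F$, and a point $x_1\in C$ with the following properties. Assumptions~\ref{ass:kernel} and~\ref{ass:obj} hold with $f=0$, and the DI iterates satisfy
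\[
\sup_{k\ge2}\eta_k<\infty,\qquad \limsup_{N\to\infty}\frac{N^2}{\log N}\bigl(F(x_N)-F^*\bigr)>0.
\]
\end{theorem}

In the construction, four dual coordinates rotate forever, because the curvature of $H$ offsets the damping. The rotation pushes a fifth coordinate to infinity like $\log k$. The kernel converts this displacement into objective gap along a sparse sequence of times.

Identify $\R^4$ with $\mathbb C^2$, with inner product $\operatorname{Re}(\bar y_1y_1'+\bar y_2y_2')$, and let
\[
H_0(y)=\tfrac12|y|^2+\tfrac14|y|^4-\tfrac14\operatorname{Im}(\bar y_1^2y_2).
\]
The second derivative of $\operatorname{Im}(\bar y_1^2y_2)$ in a unit direction has modulus at most $4|y|$. Hence $\nabla^2H_0(y)\succeq(1+|y|^2-|y|)I\succ0$. Consider the curves
\[
U(\varphi)=(e^{\ii\varphi},e^{2\ii\varphi}),\qquad V(\varphi)=\nabla H_0(U(\varphi))=\bigl((3+\tfrac\ii2)e^{\ii\varphi},\,(3-\tfrac\ii4)e^{2\ii\varphi}\bigr).
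\]

\begin{lemma}[Rotating orbit]\label{lem:orbit}
There are angles $\varphi_0=\varphi_1=0,\varphi_2,\ldots$ with $\varphi_k-\varphi_{k-1}\asymp1/k$, and an index $k_0\ge2$, such that the vectors
\[
e_{k+1}=(1+\alpha_k)U(\varphi_k)-\alpha_kU(\varphi_{k-1})-U(\varphi_{k+1})
\]
and the numbers $\nu_k=\ip{e_k}{V(\varphi_k)}$ satisfy
\begin{equation}\label{eq:support}
\nu_k\asymp k^{-2},\qquad \nu_k=\max_{\varphi\in\R}\ip{e_k}{V(\varphi)}\quad\text{for }k>k_0.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:orbit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By scaling $F$, we may take $\lambda=1$. We prescribe the dual trajectory, then the kernel, and finally the objective.

\emph{Step 1: the dual trajectory.} Write dual points as $u=(\xi,\zeta,y)\in\R\times\R\times\mathbb C^2$. For $k\ge2$ put
\[
\gamma_k=1+[k_0+1-k]_+,\qquad g_k=(\gamma_k,-\nu_k,e_k).
\]
These vectors are bounded. Define $u_0=u_1=(0,0,U(0))$ and
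\begin{equation}\label{eq:traj}
u_{k+1}=u_k+\alpha_k(u_k-u_{k-1})-g_{k+1}.
\end{equation}
Then $u_k=(\xi_k,\zeta_k,U(\varphi_k))$, and $\xi_1>\xi_2>\cdots$.

We use the following fact. If $\beta_{k+1}-\alpha_k\beta_k\asymp k^a$ with $a\ge-2$, then $\beta_k\asymp k^{a+1}$. Indeed, \eqref{eq:alpha} gives $(k+1)^{a+1}-\alpha_kk^{a+1}\sim(a+p+2)k^a$. So small and large positive multiples of $k^{a+1}$ are eventually sub- and supersolutions of the recursion. The initial values contribute at most $k^{-p-1+o(1)}=o(k^{a+1})$.

Applying this with $a=0$ and $a=-2$ gives
\begin{equation}\label{eq:growth}
-\xi_k\asymp k^2,\qquad \zeta_k-\zeta_{k-1}\asymp1/k,\qquad \zeta_k\asymp\log k.
\end{equation}
Let $d_k=(u_k-u_{k-1})/\theta_{k-1}$ and $\Sigma_k=[u_{k-1},u_{k-1}+d_k]$. The segment $\Sigma_k$ contains $u_k$. The $\xi$-component of $d_k$ is negative, and its other components are bounded.

\emph{Step 2: the kernel.} Let $q(u)=\zeta+H_0(y)$, $N_j=2^{2^j}$ and $Q_j=q(u_{N_j})/3\asymp\log N_j$. We use only indices $j\ge j_0$, with $j_0$ so large that $Q_j\ge1$ and $N_j>k_0$. For a constant $\kappa>0$ fixed in Step~4, define
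\[
\ell_j(u)=\frac{q(u)}{Q_j}+\frac{\xi}{|\xi_{N_j}|}-1,\qquad
H(u)=\kappa e^\xi+\log\bigl(1+e^{q(u)}\bigr)+\sum_{j\ge j_0}Q_j[\ell_j(u)]_+^4.
\]
Since $\ell_j\to-1$ uniformly on bounded sets, the sum is locally finite, and $H\in C^3(\R^6)$. Every term is convex, and the first two together have a positive definite Hessian. Thus $\omega=H^*$ satisfies Assumption~\ref{ass:kernel}. Because $H\ge0$, we have $0\in\dom\omega$.

\emph{Step 3: the curvature.} By Step~1, on $\Sigma_k$ we have $\xi\le\min\{0,1-ck^2\}$ and $|q-\zeta_k|\le M$. By \eqref{eq:growth}, $\zeta_k\le\zeta_{N_j}+M(1+[\log(k/N_j)]_+)$. Hence, on $\Sigma_k$,
\[
\ell_j\le M\bigl(1+[\log(k/N_j)]_+\bigr)-c\,(k/N_j)^2.
\]
So the $\ell_j$ are uniformly bounded above on these segments, and $\ell_j>0$ requires $k\le MN_j$. It also requires $q>Q_j$, which gives $\log N_j\le M\log k$. Since $N_j=2^{2^j}$, the number of indices $j$ that meet both requirements is bounded uniformly in $k$. Consequently,
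\begin{equation}\label{eq:active}
\sup_{k\ge2}\ \sup_{u\in\Sigma_k}\ \sum_j\bigl([\ell_j]_++[\ell_j]_+^2+[\ell_j]_+^3\bigr)<\infty.
\end{equation}

Let primes denote derivatives along $\Sigma_k$ in the direction $d_k$. Then $\xi'<0$, $q''\ge0$, and $q',q'',q'''$ are uniformly bounded. The third derivative of $\kappa e^\xi$ is negative, and that of $\log(1+e^q)$ is uniformly bounded. For the remaining terms,
\[
\bigl(Q_j[\ell_j]_+^4\bigr)'''=Q_j\bigl(24[\ell_j]_+(\ell_j')^3+36[\ell_j]_+^2\ell_j'\ell_j''+4[\ell_j]_+^3\ell_j'''\bigr).
\]
Here $\ell_j'\le M/Q_j$, $0\le\ell_j''\le M/Q_j$ and $\ell_j'''\le M/Q_j$. With \eqref{eq:active} and $Q_j\ge1$, this shows that $H'''$ is bounded above on all the segments. That is, $\sup_k\eta_k<\infty$.

\emph{Step 4: the objective.} Put $x_k=\nabla H(u_k)$ and $p_k=e^{\xi_k}$. Then
\[
x_k=\bigl(\kappa p_k+\rho_k,\ m_k,\ m_kV(\varphi_k)\bigr),\qquad \rho_k=\sum_j\frac{4Q_j}{|\xi_{N_j}|}[\ell_j(u_k)]_+^3,
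\]
where $m_k=\partial_\zeta H(u_k)>0$. The sequences $(\rho_k)$ and $(m_k)$ do not depend on $\kappa$, and they are bounded by \eqref{eq:active}. Let $\bar p_l=(p_l+p_{l+1})/2$, and define
\[
F_i(x)=\ip{g_i}{x}-\kappa\sum_{l=i}^{k_0}\bar p_l\quad(i\ge2),\qquad F=\max\Bigl\{0,\ \sup_{i\ge2}F_i\Bigr\},
\]
where empty sums are zero. The function $F$ is convex and Lipschitz, and $F\ge0=F(0)$. So Assumption~\ref{ass:obj} holds with $x^*=0$.

We claim that, for large $\kappa$, $F(x_k)=F_k(x_k)$ for all $k\ge2$. If $i,k>k_0$, then \eqref{eq:support} gives
\begin{equation}\label{eq:late}
F_i(x_k)=\kappa p_k+\rho_k+m_k\bigl(\ip{e_i}{V(\varphi_k)}-\nu_i\bigr)\le\kappa p_k+\rho_k=F_k(x_k).
\end{equation}
For arbitrary $i,k\ge2$,
\[
F_i(x_k)=\kappa\Bigl(p_k+\sum_{l=i}^{k_0}(p_k-\bar p_l)\Bigr)+\cO(1),
\]
uniformly in $i$, $k$ and $\kappa$. Let $\varepsilon=\frac12\min_{2\le l\le k_0}(p_l-p_{l+1})>0$. The summand $p_k-\bar p_l$ is at least $\varepsilon$ for $l\ge k$, and at most $-\varepsilon$ for $l<k$. Therefore
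\[
F_k(x_k)-F_i(x_k)\ge\kappa\varepsilon-\cO(1)\qquad\text{if }i\ne k\text{ and }\min\{i,k\}\le k_0.
\]
Likewise $F_k(x_k)\ge\kappa\varepsilon-\cO(1)$ for $k\le k_0$, while $F_k(x_k)>0$ for $k>k_0$ by \eqref{eq:late}. A large $\kappa$ thus proves the claim.

It follows that $g_k\in\partial F(x_k)$ for all $k\ge2$. By \eqref{eq:traj} and \eqref{eq:momentum}, $x_{k+1}$ satisfies the optimality condition of the $k$th subproblem. Since that subproblem has a unique solution, $(x_k)$ is the DI sequence started at $x_1$. Finally, $\ell_j(u_{N_j})=3-1-1=1$, so \eqref{eq:late} gives
\[
F(x_{N_j})-F^*\ge\rho_{N_j}\ge\frac{4Q_j}{|\xi_{N_j}|}\asymp\frac{\log N_j}{N_j^2}.\qedhere
\]
\end{proof}

\subsection{Two Cases in Which No Anchor Is Needed}

In the example above, $D_\omega(x^*,x_k)=H(u_k)-\inf H$ is unbounded. We now consider trajectories along which this distance stays bounded.

\begin{proposition}\label{prop:plain}
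Run DI under \eqref{eq:schedule}, with $H$ of class $C^3$ near each $[u_{k-1},s_k]$. Suppose that $\sup_k\eta_k<\infty$, and that $\sup_kD_\omega(x^*,x_k)<\infty$ for some minimizer $x^*$. Then $F(x_N)-F^*=\cO(N^{-2})$ in each of the following cases:
\begin{enumerate}
\item $D_\omega(x_{k-1},x_k)=\cO(k^{-2})$;
\item $\omega(x)=\sum_i(x_i\log x_i-x_i)$.
\end{enumerate}
\end{proposition}
\begin{proof}
All indices below are large, so that $\alpha_k\le1$. Here $Y_k=\phi_k+K_k\ge0$. By \eqref{eq:PJ} and \eqref{eq:A},
\begin{equation}\label{eq:mono}
P_k\le K_k+Mk^{-3},\qquad R_k\le3K_k+Mk^{-3},\qquad Y_N\le Y_k+Mk^{-2}\quad(N\ge k).
\end{equation}
We first show that for every $\rho>0$ there is $M_\rho$ such that, for large $k$,
\begin{equation}\label{eq:friction}
P_k-K_k\le-\frac\rho kK_k+M_\rho k^{-3}.
\end{equation}
In case~1 this is immediate from \eqref{eq:mono}.

In case~2, boundedness of $\delta_k$ bounds $\|x_k\|_1$. Since $z_{k,i}=x_{k-1,i}e^{d_{k,i}}$ and $a^3e^{-a}\le2$, taking $t=1$ in \eqref{eq:eta} gives
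\begin{equation}\label{eq:mass}
\sum_iz_{k,i}[d_{k,i}]_+^3\le\eta_k+2\|x_{k-1}\|_1\le M.
\end{equation}
Split $P_k$ and $K_k$ into coordinate contributions. If $b_{k,i}<-3\rho/k$, then \eqref{eq:integrals} gives
\[
P_{k,i}\le\tfrac12x_{k,i}b_{k,i}^2,\qquad K_{k,i}\ge x_{k,i}b_{k,i}^2\bigl(\tfrac12+\tfrac13|b_{k,i}|\bigr).
\]
Hence $P_{k,i}\le(1-\rho/k)K_{k,i}$ for $k\ge2\rho$. Every other coordinate has $d_{k,i}\ge-M_\rho$. For such a coordinate, \eqref{eq:integrals} and the one-dimensional form of \eqref{eq:PJ} give
\[
K_{k,i}\le\theta_{k-1}^2\bigl(M_\rho x_{k-1,i}+z_{k,i}[d_{k,i}]_+^3\bigr),\qquad P_{k,i}-K_{k,i}\le\theta_{k-1}^3z_{k,i}[d_{k,i}]_+^3.
\]
Summing over $i$ and using \eqref{eq:mass} proves \eqref{eq:friction}.

Now let $\Theta_k=\sigma_k/\theta_{k-1}+\delta_{k-1}$. Dividing \eqref{eq:B} by $\theta_k$ gives
\begin{equation}\label{eq:Theta}
Y_{k+1}/\theta_k\le\Theta_k-\Theta_{k+1}+K_k+R_k/\theta_k.
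\end{equation}
Put $S_N=\sum_{k=N}^{4N}K_k$. Since $(\delta_k)$ is bounded, the mean of $\sigma_k$ over $(N,2N]$ is at most $M/N$, and its mean over $(3N,4N]$ is at least $-(M+S_N)/N$. So there are $m\in(N,2N]$ and $m'\in(3N,4N]$ with $\Theta_m-\Theta_{m'}\le M(1+S_N)$. Sum \eqref{eq:Theta} over $m\le k<m'$. There are at least $N$ terms, so \eqref{eq:mono} yields
\[
N^2Y_{4N}\le M_0(1+NS_N),
\]
with $M_0$ independent of $\rho$. On the other hand, \eqref{eq:A} and \eqref{eq:friction} give $\rho S_N/(4N)\le Y_N+M_\rho N^{-2}$. Taking $\rho=128M_0$, we obtain
\[
(4N)^2Y_{4N}\le\tfrac12N^2Y_N+M.
\]
Thus $N^2Y_N$ is bounded along a geometric sequence. By \eqref{eq:mono}, it is bounded for all $N$.
\end{proof}

Case~1 applies when $H\in C^3(\R^n)$ and all $x_k,z_k$ lie in a compact subset of $C$. In that case $(d_k)$, $(\eta_k)$ and $(\delta_k)$ are bounded, and $K_k=\cO(k^{-2})$ by \eqref{eq:integrals}.

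\begin{corollary}\label{cor:entropy}
Let $\omega$ be the entropy kernel and let \eqref{eq:problem} have a unique minimizer, possibly on the boundary. If DI with the parameters \eqref{eq:fista} has $\sup_k\eta_k<\infty$, then $F(x_N)-F^*=\cO(N^{-2})$.
\end{corollary}
\begin{proof}
By \cite[Theorem~4.5]{chen}, $F(x_k)\to F^*$. The restriction of $F$ to $\R^n_+$ is closed and convex with a unique minimizer, so $x_k\to x^*$. For the entropy this implies $D_\omega(x^*,x_k)\to0$. Apply Proposition~\ref{prop:plain}(2).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under bounded one-sided curvature, the rate $\cO(\log N/N^2)$ is sharp for DI with the parameters of \cite{chen}, and no schedule satisfying \eqref{eq:schedule} removes the logarithm. A vanishing anchor removes it, and needs only a bound on the average curvature. When that average tends to zero, the anchored method has rate $o(N^{-2})$ and selects a projection of the initial point.

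We leave two questions open. The first is whether the logarithm can occur for DI when a minimizer is interior. The second is whether Corollary~\ref{cor:entropy} holds without uniqueness. We have not optimized the constants in \eqref{eq:main} or tested the method numerically.

\appendix
\section{Proof of Lemma~\ref{lem:orbit}}\label{app:orbit}

Write $a_k=\varphi_k-\varphi_{k-1}$. The isometry $(y_1,y_2)\mapsto(e^{\ii t}y_1,e^{2\ii t}y_2)$ shifts the parameter of both $U$ and $V$ by $t$. When studying $e_{k+1}$, we may therefore assume that $\varphi_{k+1}=0$. Then
\begin{equation}\label{eq:e}
e_{k+1}=(1+\alpha_k)U(-a_{k+1})-\alpha_kU(-a_k-a_{k+1})-U(0).
\end{equation}

\emph{Tangency.} We have $U'(0)=(\ii,2\ii)$, $U''(0)=(-1,-4)$ and $V'(0)=(-\frac12+3\ii,\frac12+6\ii)$. Hence
\[
\chi(t):=\tfrac1{15}\ip{U(0)-U(-t)}{V'(0)}=t+\tfrac1{20}t^2+\cO(t^3).
\]
The condition $\ip{e_{k+1}}{V'(0)}=0$ says that $(1+\alpha_k)\chi(a_{k+1})=\alpha_k\chi(a_k+a_{k+1})$. With the local inverse of $\chi$ at zero, it holds if $a_k=\Psi_k(a_{k+1})$, where
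\begin{equation}\label{eq:Psi}
\Psi_k(t):=\chi^{-1}\bigl((1+\alpha_k^{-1})\chi(t)\bigr)-t=\frac t{\alpha_k}-\frac{t^2}{10}+\cO(k^{-3})\qquad\text{for }t=\cO(1/k).
\end{equation}
By \eqref{eq:alpha}, uniformly for $s\in I:=[5p,20p]$,
\[
k\,\Psi_k\Bigl(\frac s{k+1}\Bigr)=s+\frac{s(p-s/10)+o(1)}k.
\]
The displacement is $\cO(1/k)$. It is positive near the left end of $I$ and negative near the right end. So these continuous maps send $I$ into $I$ for all $k\ge k_1$, for some $k_1\ge2$.

Iterate them backwards from later and later indices, and pass to a diagonal subsequence. This gives $(a_k)_{k\ge k_1}$ with $ka_k\in I$ and $a_k=\Psi_k(a_{k+1})$. Set $a_k=0$ for $k<k_1$.

\emph{Support.} By \eqref{eq:Psi}, $\alpha_ka_k-a_{k+1}=-a_{k+1}^2/10+\cO(k^{-3})$ and $a_k-a_{k+1}=\cO(k^{-2})$. Taylor expansion of \eqref{eq:e} then gives
\[
(n_1,n_2):=\frac{e_{k+1}}{a_{k+1}^2}=-U''(0)-\tfrac1{10}U'(0)+\cO(1/k)=\bigl(1-\tfrac\ii{10},\,4-\tfrac\ii5\bigr)+\cO(1/k).
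\]
The tangency condition allows us to write, with real $A_1,A_2,B$,
\[
\bar n_1(3+\tfrac\ii2)=A_1+2\ii B,\qquad \bar n_2(3-\tfrac\ii4)=A_2-\ii B.
\]
As $k\to\infty$, $(A_1,A_2,B)\to(2.95,\,12.05,\,0.4)$. For every $\varphi$,
\[
a_{k+1}^{-2}\ip{e_{k+1}}{V(\varphi)-V(0)}=-(1-\cos\varphi)(A_1+2B\sin\varphi)-A_2(1-\cos2\varphi).
\]
For large $k$ we have $A_1\ge2|B|$ and $A_2\ge0$, so this is nonpositive. Also $\nu_{k+1}=(A_1+A_2)a_{k+1}^2\asymp k^{-2}$. This proves \eqref{eq:support}.\qed

\end{document}
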